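# MANO'S TOURNAMENT: HOW ROW–COLUMN ROTATION DIVIDES THE WEIGHT NORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Mano optimizer alternates row-wise and column-wise tangent updates, and its hyperparameters fix the Frobenius norm of each weight matrix. We ask how Mano divides this norm when a layer splits into modules. Both tangent projections then discard the gradient components that compare the modules. We show that gradient noise carries this information instead, and we derive the resulting transport equation for the algorithm with momentum, normalization, rotation, and weight decay. For least squares with isotropic Gaussian noise, we solve the small-step problem: each module's squared norm is an affine function of its expected score in a Bradley–Terry round-robin tournament. The answer depends on momentum and is independent of the noise level. For diagonal targets, the possible squared neuron norms are exactly the positive points in the relative interior of a permutohedron. Each is below $2/(1-\mu)$ times the average, where $\mu$ is the momentum coefficient. Consequently, Mano can start at a global minimizer of the correct norm and settle nearly orthogonal to it, however small the step.

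## 1 INTRODUCTION

Several recent optimizers for language models control weight norms through the geometry of their updates. Mano (Gu & Xie, 2026; Anonymous, 2027) projects each row of the momentum orthogonally to the corresponding weight row and normalizes it. At the next step it does the same with columns.

Anonymous (2027, Appendices C.3 and E) establishes two structural facts about this rotation. First, the Frobenius norm follows a recursion that does not involve the loss. Second, if the bipartite support graph of $W$ is connected, only multiples of $W$ are discarded by both projections. These facts suggest that Mano should distribute its fixed norm in whatever way minimizes the loss.

However, training can drive a dense matrix toward a disconnected one, for example when a layer serves independent tasks. At a block-diagonal matrix, neither projection sees the relative scale of the blocks. This raises our question: **how much of the norm does each module receive?**

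Two answers are plausible. Norm could be shared according to neuron count, as it is without rotation. It could also be shared optimally, since noise keeps the iterates dense. We show that Mano follows a third rule. Our contributions are:

- We derive an explicit equation for the movement of norm between modules. It holds for smooth modular losses and allows weak coupling between the modules.
- For least squares, we prove convergence to a unique tournament equilibrium from an explicit set of initializations. This set has high Gaussian probability when no module of the target is very small.
- We characterize the attainable neuron norms for diagonal targets and obtain a ceiling set by momentum.
- For these targets, rotation achieves a lower limiting loss than any row-only update, but misses the optimum on the Frobenius sphere. The sole exception is a target whose diagonal entries have equal magnitude.

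## 2 PRELIMINARIES

We consider $W\in\mathbb R^{n\times n}$ with $n\ge3$, and write $\|\cdot\|$ for Euclidean and Frobenius norms. The projector $P_{\rm row}(W)$ removes from each row of its argument the component along the corresponding row of $W$. The map $\mathcal N_{\rm row}$ scales each nonzero row to unit length. The column versions are analogous. The orientation $o_t$ is row for even $t$ and col for odd $t$.

Let $\eta$, $\lambda_{\rm wd}$, and $s_{\rm rms}$ be the constant learning rate, weight decay, and update scale, with $0<\eta\lambda_{\rm wd}<1$. Define the angular step

$$\theta:=\sqrt{\eta\lambda_{\rm wd}(2-\eta\lambda_{\rm wd})},$$

and measure weights in units of $\eta s_{\rm rms}/\theta$. With mean gradient $G$ and $M_{-1}=0$, Mano is exactly

$$\begin{cases}M_t=\mu M_{t-1}+G(W_t)-\sigma\xi_t,\\ U_t=-\sqrt n\,\mathcal N_{o_t}\big(P_{o_t}(W_t)M_t\big),\\ W_{t+1}=\sqrt{1-\theta^2}\,W_t+\theta U_t.\end{cases}\tag{1}$$

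We take the $\xi_t$ to be independent standard Gaussian matrices, with $\sigma>0$ and $\mu\in[0,1)$. Almost surely,

$$\|W_{t+1}\|^2=(1-\theta^2)\|W_t\|^2+\theta^2n^2,\tag{2}$$

so the squared norm to be divided is $n^2$.

We let $\theta\to0$ with the problem fixed in these units. The notation $\widetilde O$ hides powers of $\log(1/\theta)$ and constants independent of $\theta$ and $t$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(\theta^m)$ for every $m$.

## 3 METHODOLOGY

This section defines modular objectives, introduces the transport equation, and states the two main theorems.

### 3.1 MODULAR OBJECTIVES

Partition the rows into nonempty sets $I_1,\dots,I_k$ and the columns into nonempty sets $J_1,\dots,J_k$. Module $a$ is the block $I_a\times J_a$. Let $W^a$ agree with $W$ on this block and vanish elsewhere. Define

$$q_a(W):=\|W^a\|^2,\qquad \bar q_a:=\tfrac n2(|I_a|+|J_a|),\qquad E_{ab}:=(I_a\times J_b)\cup(I_b\times J_a)\quad(a\ne b).$$

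Thus $\bar q$ divides $n^2$ by neuron count, and $E_{ab}$ contains the entries linking two modules. Let $\mathcal D$ be the space of matrices supported on the modules, and let $\mathcal O:=\mathcal D^\perp$.

**Assumption (Modular Branch).** The loss $f$ is smooth and $\nabla f(\mathcal D)\subseteq\mathcal D$. On an open set $Q\subseteq(0,\infty)^k$, there are smooth maps $Y(q)\in\mathcal D$ and $\lambda_a(q)\in\mathbb R$ with the following properties.

1. We have $\|Y^a\|^2=q_a$ and $\nabla f(Y)=-\sum_a\lambda_aY^a$. The support graph of $Y^a$ is connected on its rows $I_a$ and columns $J_a$.
2. Let $H:=\nabla^2f(Y)$. Let $\Lambda_{\rm row}$ multiply the rows in $I_a$ by $\lambda_a$, and let $\Lambda_{\rm col}$ multiply the columns in $J_a$ by $\lambda_a$. The quadratic form of
$$L:=H+\tfrac12(\Lambda_{\rm row}+\Lambda_{\rm col})$$
is positive definite on $\mathcal S:=\{Y^1,\dots,Y^k\}^\perp$.

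Here $Y(q)$ is a local optimum with prescribed module norms, and $\lambda_a$ measures the benefit of giving module $a$ more norm. Both tangent gradients vanish at every $Y(q)$, although the loss varies with $q$.

The condition $\nabla f(\mathcal D)\subseteq\mathcal D$ holds for smooth multi-task losses $\sum_a\mathbb E\,f_a((Wx)_{I_a},y_a)$ when the pairs $(x_{J_a},y_a)$ are independent and $\mathbb Ex=0$. It implies that the symmetric operators $H$ and $L$ preserve both $\mathcal D$ and $\mathcal O$. We write $L^{-1}$ for the inverse on $\mathcal O$.

### 3.2 THE NORM-TRANSPORT EQUATION

**Response and memory.** Put $d:=n-1$, and let $z$ be standard Gaussian in $\mathbb R^d$. Define

$$\tau:=\sigma\sqrt{\frac{1-\mu}{1+\mu}},\qquad \kappa:=\frac{\sqrt n\,\mathbb E\|z\|}{d\,\tau}.$$

For $j\ge0$, let $z,z'$ be jointly Gaussian standard vectors whose coordinate pairs are independent. The first pair has correlation $\mu^j$. The others have correlation $\mu^j$ for even $j$ and $0$ for odd $j$. Set

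$$\rho_j:=d\,\mathbb E\frac{z_1z_1'}{\|z\|\|z'\|},\qquad K:=1+2\sum_{j\ge1}\rho_j,\qquad \Gamma:=\frac{nK}{n-1}.$$

The memory factor $K$ depends only on $n$ and $\mu$, and equals $1$ when $\mu=0$. Appendix A shows that

$$\frac{n-2}{n-1}\cdot\frac{1+\mu}{1-\mu}\le K\le\frac{1+\mu}{1-\mu}.\tag{3}$$

**Transport.** To allow weak coupling, let $G=\nabla f-\sqrt\theta B$, and let $B^\circ$ be the component of $B$ in $\mathcal O$. The transport equation is

$$\dot q_a=F_a(q):=\bar q_a-q_a+\sum_{b\ne a}g_{ab}(q)\big(\lambda_a(q)-\lambda_b(q)\big),\tag{4}$$

with positive conductances

$$g_{ab}:=\sum_{e\in E_{ab}}\Big[\frac\Gamma4(L^{-1})_{ee}+\frac\kappa2(L^{-1}B^\circ)_e^2\Big].\tag{5}$$

For intuition, consider an entry in $I_a\times J_b$. It exchanges squared norm with module $a$ on row steps and with module $b$ on column steps. Noise draws equally from both modules, but the module with the larger multiplier recovers more. The entry therefore transports norm even though its size tends to zero with $\theta$.

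### 3.3 THEORETICAL ANALYSIS

**General losses.** Equation 4 describes the algorithm on the time scale of weight decay.

**Theorem 1 (Norm Transport).** *Suppose $f$ has a modular branch, and fix $B$. Let $q:[0,S]\to Q$ solve Equation 4. If $W_0=Y(q(0))$ and $G=\nabla f-\sqrt\theta B$, then w.o.p.*

$$\max_{t\le S/\theta^2}\big\|W_t-Y(q(\theta^2t))\big\|=\widetilde O(\theta^{1/6}).$$

Appendix B gives the proof. When $B=0$, the noise level does not appear in Equation 4.

**Least squares.** Let $A$ have no zero row or column, and take the modules to be the connected components of its support graph. Call $W_0$ *admissible* if either of the following holds:

- **(I)** $(W_0)_{ij}A_{ij}>0$ whenever $A_{ij}\ne0$.
- **(II)** $k\ge2$, no entry of $W_0$ is zero, and $\langle A^a,W_0\rangle/\|A^a\|^2>-\|W_0\|/\|A\|$ for every $a$.

For a uniform unit vector $u\in\mathbb R^m$, we have $\Pr(u_1\ge\epsilon)\le e^{-m\epsilon^2/2}$ (Ball, 1997). Hence, for $k\ge2$, an i.i.d. centered Gaussian initialization satisfies (II) with probability at least $1-\sum_a\exp\big(-n^2\|A^a\|^2/(2\|A\|^2)\big)$.

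**Theorem 2 (Tournament Law).** *The equations*

$$q_a=\bar q_a+\Gamma\sum_{b\ne a}|E_{ab}|\Big(\frac{\pi_a}{\pi_a+\pi_b}-\frac12\Big),\qquad \pi_a=\frac{\|A^a\|}{\sqrt{q_a}},\tag{6}$$

*have a unique positive solution $(q^*,\pi^*)$. Put $W^*:=\sum_aA^a/\pi_a^*$. Run Mano from a fixed admissible $W_0$ on $\frac12\|W-A'\|^2$, where $\|A'-A\|\le\theta^{2/3}$. For every fixed $p>2$, w.o.p.*

$$\|W_t-W^*\|=\widetilde O(\theta^{1/6})\quad\text{for all }\ \theta^{-2}\log(1/\theta)\le t\le\theta^{-p}.$$

In Equation 6, modules $a$ and $b$ play one match for each entry linking them. Module $a$ wins with the Bradley–Terry probability $\pi_a/(\pi_a+\pi_b)$. Its strength $\pi_a$ is the ratio of its target norm to its actual norm, so gaining norm weakens it. The actual target $A'$ may be dense. Appendix C gives the proof.

## 4 CASE STUDIES

We now compare the equilibrium with the two plausible answers from Section 1. Appendix D proves both corollaries.

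### 4.1 COMPARISON WITH THE FROBENIUS SPHERE

**Corollary 3 (Persistent Bias).** *Let $q$ be an equilibrium of Equation 4. Then $Y(q)$ is a critical point of $f$ on the sphere $\|W\|=n$ if and only if $q=\bar q$. Moreover,*

$$|\lambda_a-\lambda_b|\le n^2/g_{ab}.\tag{7}$$

*In Theorem 2, $W^*$ equals the sphere optimum $nA/\|A\|$ if and only if $\|A^a\|^2$ is proportional to $|I_a|+|J_a|$ across modules.*

A connected target has $k=1$ and no limiting bias. With several modules, bias is the rule. Equation 7 identifies two ways to equalize the multipliers: increasing momentum, and increasing the coupling on the scale $\sqrt\theta$.

Equation 6 gives the same $q^*$ when $A$ is rescaled. Within the small-step regime, the effect of momentum on the shares therefore cannot be reproduced by retuning $\eta$, $\lambda_{\rm wd}$, or $s_{\rm rms}$.

### 4.2 DIAGONAL TARGETS

Let $A$ be diagonal and invertible, so that every neuron is a module. Write $\nu_a:=q_a^*/n$ for its squared norm relative to the average. Equation 6 becomes

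$$\nu_a=1+\frac K{n-1}\sum_{b\ne a}\frac{\pi_a-\pi_b}{\pi_a+\pi_b}.\tag{8}$$

Without momentum, $\nu_a$ is exactly twice the neuron's expected win rate.

**Corollary 4 (Attainable Neuron Norms).** *Let $\mathcal P_K$ be the convex hull of all permutations of the $n$ equally spaced numbers from $1-K$ to $1+K$.*

1. *As $A$ varies, $\nu$ ranges over exactly the positive vectors in the relative interior of $\mathcal P_K$. In particular, $\nu_a<1+K\le2/(1-\mu)$.*
2. *Unless all $|A_{aa}|$ are equal, $W^*$ has strictly smaller loss than every matrix whose rows all have norm $\sqrt n$.*
3. *For $A=\operatorname{diag}(\sqrt{n^2-n+1},1,\dots,1)$, the initialization $W_0=A$ is admissible, has zero loss, and has norm $n$. Nevertheless,*
$$\cos\angle(W^*,A)\le\frac{1+\sqrt{2/(1-\mu)}}{\sqrt n}.$$

Row-only Mano drives every row norm to $\sqrt n$, so part 2 is a provable benefit of rotation. Table 1 gives an exact example, obtained by substituting $\pi\propto(1,2,4)$ into Equation 8.

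Table 1: Shares of the squared norm for $n=3$, $\mu=0$, and $A\propto\operatorname{diag}(\sqrt2,\sqrt{15},\sqrt{88})$.

| Allocation | Neuron 1 | Neuron 2 | Neuron 3 |
|---|---|---|---|
| Row-only Mano | $1/3$ | $1/3$ | $1/3$ |
| **Mano** | $8/45$ | $15/45$ | $22/45$ |
| Sphere optimum | $2/105$ | $15/105$ | $88/105$ |

## 5 RELATED WORK

**Tangent and norm-controlled optimizers.** The norm recursion and the connectivity argument for the common blind space are due to Anonymous (2027). That paper's convergence theorems omit momentum, weight decay, and rotation. Yuan et al. (2026) bound the projected gradient of Nora, a row-only method with momentum. Lion et al. (2026) control row norms explicitly. These analyses do not determine how alternating projections allocate norm.

**Equilibrium norms.** Kosson et al. (2024) study the balance between updates and weight decay for scale-invariant weights. Wen et al. (2026) calculate the total equilibrium norm for idealized AdamW and Muon driven by isotropic noise without a mean gradient. They use a sum of update autocorrelations and bound it by a Hermite expansion, as we do for $K$. Our problem retains the loss, which determines the strengths in the tournament.

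**Slow dynamics.** Noise-driven motion near a manifold of equilibria goes back to Katzenberger (1991) and was developed for SGD by Li et al. (2022). Wang et al. (2024) show that momentum leaves the corresponding small-step limit of SGD unchanged. Ziyin et al. (2024) find noise equilibria along symmetries of the loss. In these learning settings, the loss is constant in the slow directions. Along our branch it is not, and it enters the drift through the multipliers.

**Tournaments.** The comparison model is due to Zermelo (1929) and Bradley & Terry (1952). Moon (1963) characterized mean score sequences, and Aldous & Kolesnik (2018) discuss their realization by Bradley–Terry models. The convex geometry in Corollary 4 is thus classical. Our contribution is to derive these score equations from the optimizer.

## 6 CONCLUSION

**Limitations.** We treat square matrices, constant hyperparameters, and isotropic Gaussian noise. The required smallness of $\theta$ depends on the dimension, the noise level, and the other problem data. Theorem 1 is local, and we do not claim that the exponent $1/6$ is sharp. We report no experiments and do not claim that language-model layers are modular.

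**Summary.** Near its common blind space, Mano continues to move norm through the noisy entries between modules. This motion obeys an explicit transport equation. For least squares, it selects a unique Bradley–Terry equilibrium, and momentum determines how unequal the allocation can be.

## REFERENCES

D. Aldous and B. Kolesnik. To stay discovered: On tournament mean score sequences and the Bradley–Terry model. arXiv:1811.06662, 2018.

Anonymous. Mano: Restriking manifold optimization for LLM pretraining. Submitted to *ICLR*, 2027.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

R. A. Bradley and M. E. Terry. Rank analysis of incomplete block designs: I. The method of paired comparisons. *Biometrika*, 39, 1952.

M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proceedings of the AMS*, 78, 1980.

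Y. Gu and Z. Xie. Mano: Restriking manifold optimization for LLM training. arXiv:2601.23000, 2026.

G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Annals of Probability*, 19, 1991.

A. Kosson, B. Messmer, and M. Jaggi. Rotational equilibrium: How weight decay balances learning across neural networks. In *ICML*, 2024.

Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. In *ICLR*, 2022.

K. Lion, F. Hübler, B. Li, A. Orvieto, and N. He. Muown: Row-norm control for Muon optimization. arXiv:2605.10797, 2026.

J. W. Moon. An extension of Landau's theorem on tournaments. *Pacific Journal of Mathematics*, 13, 1963.

R. Wang, S. Malladi, T. Wang, K. Lyu, and Z. Li. The marginal value of momentum for small learning rate SGD. In *ICLR*, 2024.

K. Wen, X. Dang, K. Lyu, T. Ma, and P. Liang. Fantastic pretraining optimizers and where to find them II: Hyperball optimization. arXiv:2606.16899, 2026.

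J. Yuan, J. Zou, S. Wang, Y. Liu, and F. Nie. Nora: Normalized orthogonal row alignment for scalable matrix optimizer. arXiv:2605.03769, 2026.

E. Zermelo. Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift*, 29, 1929.

L. Ziyin, M. Wang, H. Li, and L. Wu. Parameter symmetry and noise equilibrium of stochastic gradient descent. arXiv:2402.07193, 2024.

## A PROBABILISTIC TOOLS

Throughout the proofs, $p>2$ is fixed, times are at most $\theta^{-p}$, and estimates are uniform over bounded $B$. Let $\ell:=\lceil\log^2(1/\theta)\rceil$, and let $\mathcal F_t$ be generated by $\xi_0,\dots,\xi_{t-1}$.

By Equation 2, the iterates are bounded and move by $O(\theta)$ per step. Gaussian tail bounds give $\max_t\|M_t\|\le1/\theta$ w.o.p.

### A.1 Concentration and Freezing

**Lemma 5 (Lagged Concentration).** *Let $X_t$ be $\mathcal F_{t+1}$-measurable vectors of fixed dimension with $\|X_t\|\le\beta$. W.o.p., for every interval of times $T\subseteq[2\ell,\theta^{-p}]$,*

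$$\Big\|\sum_{t\in T}\big(X_t-\mathbb E[X_t\mid\mathcal F_{t-2\ell}]\big)\Big\|\le C\beta\ell^2\sqrt{|T|}.$$

*Proof.* Split $T$ into residue classes modulo $2\ell+1$. Each class is a martingale difference sequence bounded by $2\beta$. By Azuma's inequality, each coordinate of its sum is at most $2\beta\sqrt{\ell|T|}$ in absolute value, except with probability $2e^{-\ell/2}$. Take a union bound over coordinates, classes, and intervals. □

Fix a time $r$. Let $\xi'_j=\xi_j$ for $j\ge r$, and use fresh independent Gaussian matrices for $j<r$. Define

$$Z_t:=\sqrt{1-\mu^2}\sum_{j\ge0}\mu^j\xi'_{t-j}.$$

This process is independent of $\mathcal F_r$. Its entries are independent stationary standard Gaussian processes with correlation $\mu^j$ at lag $j$.

**Lemma 6 (Freezing).** *Let $W'$ and $G'$ be $\mathcal F_r$-measurable. Suppose $G'$ is bounded and $W'$ lies in a fixed compact set of matrices with no zero row or column. On the event $\|M_{r-1}\|\le1/\theta$, for $r+\ell\le t\le r+2\ell$,*

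$$\mathbb E\Big[\big\|U_t-\sqrt n\,\mathcal N_{o_t}\big(P_{o_t}(W')(\tau Z_t-G')\big)\big\|\Bigm|\mathcal F_r\Big]\le C\epsilon,$$

*where $\epsilon:=\ell\theta+\|W_r-W'\|+\|G(W_r)-G'\|$.*

*Proof.* Unroll the momentum back to time $r$. Since $\mu^\ell$ is smaller than every power of $\theta$,

$$(1-\mu)M_t=G(W_r)-\tau Z_t+O(\ell\theta)$$

in conditional $L^3$. Also, $\|P_o(W_t)-P_o(W')\|\le C\|W_t-W'\|$. Thus each active row or column of $-(1-\mu)P_{o_t}(W_t)M_t$ equals $v+\delta$, where $v$ is its frozen counterpart and $\|\delta\|_{L^3}\le C\epsilon$.

The normalizations of $v+\delta$ and $v$ differ by at most $2\|\delta\|/\|v\|$. Conditionally, $v$ is Gaussian with covariance $\tau^2I$ in a space of dimension $d\ge2$. Hence $\mathbb E\|v\|^{-3/2}\le C$, whatever its mean. Hölder's inequality finishes the proof. □

### A.2 Mean Update and Memory Factor

The map $v\mapsto\mathbb E[(v+\tau z)/\|v+\tau z\|]$ on $\mathbb R^d$ is smooth and orthogonally equivariant. It is the gradient of the strictly convex function $\mathbb E\|v+\tau z\|$. Therefore

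$$\sqrt n\,\mathbb E\frac{v+\tau z}{\|v+\tau z\|}=\varphi(\|v\|)v$$

for a positive continuous function $\varphi$. Gaussian integration by parts gives $\varphi(0)=\kappa$, and oddness gives $\varphi(\|v\|)v=\kappa v+O(\|v\|^3)$.

Let $\Phi_o(W;G')$ be obtained from $P_o(W)G'$ by replacing each active row or column $v$ with $-\varphi(\|v\|)v$. Lemma 6 with $W'=W_r$ gives

$$\mathbb E[U_t\mid\mathcal F_r]=\Phi_{o_t}(W_r;G(W_r))+O(\ell\theta).\tag{9}$$

We write $\Phi_o(W):=\Phi_o(W;\nabla f(W))$ and $\Phi:=(\Phi_{\rm row}+\Phi_{\rm col})/2$. These fields are locally Lipschitz where no row or column vanishes.

To prove Equation 3, expand $z_1/\|z\|$ in orthonormal Hermite polynomials. Its mean is zero, its second moment is $1/d$, and its coefficient on $z_1$ is $\mathbb E\|z\|/d$. In the correlation defining $\rho_j$, each squared coefficient receives a weight in $[0,\mu^j]$, and that of $z_1$ receives exactly $\mu^j$. The Gaussian Poincaré inequality gives $(\mathbb E\|z\|)^2\ge d-1$. Hence

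$$(1-1/d)\mu^j\le\rho_j\le\mu^j.$$

Summing over $j$ proves Equation 3.

## B PROOF OF NORM TRANSPORT

We first confine the iterates near the branch. We then calculate the off-block moments and the norm that they transport.

### B.1 Confinement

For $W$ near the branch, define

$$\Delta:=W-Y(q(W)),\qquad V(W):=\tfrac12\langle\Delta,L(q(W))\Delta\rangle.$$

**Lemma 7 (Attraction).** *Uniformly for $q(W)$ in a compact subset of $Q$ and sufficiently small $\Delta$,*

$$c\|\Delta\|^2\le V\le C\|\Delta\|^2,\qquad\langle\nabla V,\Phi\rangle\le-cV.$$

*Proof.* The identity $\|W^a\|=\|Y^a\|$ gives $2\langle Y^a,\Delta\rangle=-\|\Delta^a\|^2$. Thus $\Delta$ is within $O(\|\Delta\|^2)$ of $\mathcal S$, which proves the first claim.

Since $P_o(W)\Lambda_oW=0$ and $\nabla f(Y)+\Lambda_oY=0$,

$$P_o(W)\nabla f(W)=P_o(Y)(H+\Lambda_o)\Delta+O(\|\Delta\|^2).\tag{10}$$

Both projectors at $Y$ preserve $\mathcal D$ and act as the identity on $\mathcal O$. On $\mathcal D$, we have $\Lambda_{\rm row}=\Lambda_{\rm col}$. With $\Pi:=(P_{\rm row}(Y)+P_{\rm col}(Y))/2$, it follows that

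$$\Phi=-\kappa\Pi L\Delta+O(\|\Delta\|^2).$$

Row tangency gives $\langle W^a,\Phi_{\rm row}\rangle=-\sum_{i\in I_a,\,j\notin J_a}W_{ij}(\Phi_{\rm row})_{ij}$, and columns are analogous. The derivative of $q$ along $\Phi$ is therefore $O(\|\Delta\|^2)$, so

$$\langle\nabla V,\Phi\rangle=-\kappa\langle L\Delta,\Pi L\Delta\rangle+O(\|\Delta\|^3).$$

The operator $\Pi$ is positive semidefinite. A matrix in its kernel is both a row rescaling and a column rescaling of $Y$. Connectivity then gives $\ker\Pi=\mathcal S^\perp$.

If $X\in\mathcal S$ and $LX\in\ker\Pi$, then $\langle X,LX\rangle=0$, so $X=0$. Hence $\langle LX,\Pi LX\rangle$ is positive definite on $\mathcal S$. Compactness gives the second claim. □

Fix a compact $Q_1\subset Q$ and a compact neighborhood $Q_2\subset Q$ of it. Choose $\delta_0$ so that, for $q(W)\in Q_2$ and $\|\Delta\|\le\delta_0$, Lemma 7 holds and no row or column vanishes. Let $\mathcal T(v)$ be the part of this set where $V\le v$. Choose $v_0>0$ so that $\|\Delta\|\le\delta_0/2$ on $\mathcal T(8v_0)$, and put $v_*:=\theta\ell^5$.

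**Lemma 8 (Confinement).** *W.o.p., the following holds whenever $t_0\ge2\ell$ and $W_{t_0}\in\mathcal T(v)$ with $v_*\le v\le v_0$, for as long as $q(W_t)$ remains in $Q_1$. Within $\widetilde O(1/\theta)$ steps, the iterates enter $\mathcal T(v_*)$. During these steps, $q$ moves by at most $C\sqrt v$. Afterwards, the iterates remain in $\mathcal T(2v_*)$.*

*Proof.* Consider a dyadic level $v=2^jv_*\le2v_0$. Apply Lemma 5, with $\beta=C\sqrt v$, to

$$X_t:=\mathbf 1\{W_{t-2\ell}\in\mathcal T(3v)\}\,\langle\nabla V(W_{t-2\ell}),U_t\rangle.$$

There are $O(\log(1/\theta))$ levels, so the conclusion holds for all of them together.

Take $m$ consecutive steps that start at points with $V\in[v/2,2v]$. The lagged points have $V\in[v/3,3v]$, and

$$V(W_{t+1})-V(W_t)=\theta X_t+O(\ell\theta^2).$$

By Equation 9, the lagged conditional mean of $X_t$ is $\langle\nabla V,\Phi_{o_t}\rangle(W_{t-2\ell})+O(\sqrt{v\theta})$. Pair consecutive steps and use Lemma 7. The total change in $V$ is at most

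$$-c\theta vm+C\theta v+Cm\big(\theta\sqrt{v\theta}+\ell\theta^2\big)+C\theta\ell^2\sqrt{vm}\le-\tfrac c2\theta vm+o(v).\tag{11}$$

Here we used $v\ge\theta\ell^5$ and $C\ell^2\sqrt{vm}\le\frac c4vm+C'\ell^4$.

One step changes $V$ by $o(v)$, so Equation 11 rules out a passage from $V\le v$ to $V>2v$. It also forces a visit to $V\le v/2$ within $C/\theta$ steps.

By tangency, one step changes $q$ by $O(\theta\|\Delta\|+\theta^2)$. Thus $q$ moves by $O(\sqrt v)$ at this level. Sum over the decreasing dyadic levels. □

### B.2 Off-Block Moments

Let $x_t$ and $u_t$ be the components of $W_t$ and $U_t$ in $\mathcal O$, regarded as vectors. Put $D_t:=x_{t+1}x_{t+1}^\top-x_tx_t^\top$.

**Lemma 9 (Conditional Moments).** *Let $r=t-2\ell$ and $\mathcal G_r:=\{W_r\in\mathcal T(3v_*),\ \|M_{r-1}\|\le1/\theta\}$. Evaluate operators at $q(W_r)$, and set*

$$m_t:=-\kappa\big[(H+\Lambda_{o_t})x_r-\sqrt\theta B^\circ\big].$$

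*On $\mathcal G_r$, we have $D_t=\widetilde O(\theta^{3/2})$ and*

$$\begin{aligned}\mathbb E[u_t\mid\mathcal F_r]&=m_t+\widetilde O(\theta),\\ \mathbb E[D_t\mid\mathcal F_r]&=\theta(x_rm_t^\top+m_tx_r^\top)+\theta^2\Gamma I+\widetilde O(\theta^{5/2}).\end{aligned}\tag{12}$$

*Proof.* All iterates from $r$ to $t+1$ are within $\widetilde O(\sqrt\theta)$ of $Y=Y(q(W_r))$. This proves the bound on $D_t$. Equations 9 and 10 prove the first identity.

For $0\le j\le\ell$, freeze $u_{t-j}$ and $u_t$ by Lemma 6 with $W'=Y$ and $G'=\nabla f(Y)$. The error is $\widetilde O(\sqrt\theta)$, and both projectors annihilate $G'$. The frozen update at an off-block entry $e$ is $\sqrt nZ_{t,e}$ divided by the norm of the projected noise in its active row or column.

Reverse the sign of the entire process $Z_{\cdot,e}$. This preserves its law and every denominator, because $Y_e=0$. Distinct off-block entries of the frozen updates are therefore uncorrelated at all lags.

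For one entry and even $j$, the two updates use the same $d$ Gaussian coordinate processes. For odd $j$, one uses a row and the other a column, so they share only the process at $e$. These are the two cases defining $\rho_j$. Hence

$$\mathbb E[u_{t-j}u_t^\top\mid\mathcal F_r]=\tfrac nd\rho_jI+\widetilde O(\sqrt\theta),\qquad0\le j\le\ell.\tag{13}$$

For $\ell<j\le2\ell$, the vector $u_{t-j}$ is $\mathcal F_{t-\ell}$-measurable. Equations 9 and 10 give $\mathbb E[u_t\mid\mathcal F_{t-\ell}]=\widetilde O(\sqrt\theta)$ unless $\|M_{t-\ell-1}\|>1/\theta$. That exception has conditional probability $O(\theta)$, since $\mathbb E[\|M_{t-\ell-1}\|\mid\mathcal F_r]\le C$. The left side of Equation 13 is thus $\widetilde O(\sqrt\theta)$ at these lags.

Now $x_t=x_r+\theta\sum_{j=1}^{2\ell}u_{t-j}+\widetilde O(\theta^{5/2})$, and $\sum_{j>\ell}\rho_j$ is negligible. Therefore

$$\mathbb E[x_tu_t^\top\mid\mathcal F_r]=x_rm_t^\top+\theta\tfrac nd\sum_{j\ge1}\rho_jI+\widetilde O(\theta^{3/2}).$$

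Substitute this and Equation 13 at $j=0$ into

$$D_t=\theta(x_tu_t^\top+u_tx_t^\top)+\theta^2u_tu_t^\top+\widetilde O(\theta^3).$$

Since $\Gamma=\frac nd(1+2\sum_{j\ge1}\rho_j)$, the second identity follows. □

### B.3 Transport over a Window

Let $N:=2\lceil\theta^{-4/3}\rceil$ and $h:=N\theta^2$.

**Lemma 10 (Norm Balance).** *W.o.p., on every window $t_0\le t<t_0+N$ with $t_0\ge2\ell$, $q(W_t)\in Q_1$, and $W_t\in\mathcal T(2v_*)$,*

$$q(W_{t_0+N})=q(W_{t_0})+h\big[F(q(W_{t_0}))+\widetilde O(\theta^{1/6})\big].\tag{14}$$

*The vector $q$ varies by $\widetilde O(\theta^{1/6})$ within the window.*

*Proof.* Each step changes $q$ by $\widetilde O(\theta^{3/2})$, which proves the last assertion. Write $\approx$ for equality up to $\widetilde O(\theta^{1/6})$, and evaluate operators at $q(W_{t_0})$.

Let $\bar y$ and $\Sigma$ be the window averages of $x_t/\sqrt\theta$ and $x_tx_t^\top/\theta$. Both are $\widetilde O(1)$. Restricting either average to one parity, or shifting it by $2\ell$, changes it by $\widetilde O(\sqrt\theta)$.

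Apply Lemma 5 to $u_t\mathbf 1_{\mathcal G_{t-2\ell}}$ and to $D_t\mathbf 1_{\mathcal G_{t-2\ell}}\mathbf 1\{o_t=o\}$. After the normalizations below, the concentration errors are $\widetilde O((N\theta)^{-1/2})=\widetilde O(\theta^{1/6})$.

The first identity in Equation 12 gives

$$0\approx\frac{x_{t_0+N}-x_{t_0}}{N\theta^{3/2}}\approx-\kappa(L\bar y-B^\circ).$$

Thus $\bar y\approx L^{-1}B^\circ$. Define $R_o:=\frac2h\sum_{t:\,o_t=o}D_t$, summing within the window. The second identity gives

$$R_o\approx\Gamma I-\kappa\big[(H+\Lambda_o)\Sigma+\Sigma(H+\Lambda_o)-B^\circ\bar y^\top-\bar yB^{\circ\top}\big].\tag{15}$$

The sum $R_{\rm row}+R_{\rm col}$ telescopes to $\widetilde O(\theta/h)\approx0$. Adding the two instances of Equation 15 yields

$$L(\Sigma-\bar y\bar y^\top)+(\Sigma-\bar y\bar y^\top)L\approx(\Gamma/\kappa)I.$$

Since $L$ is uniformly positive definite on $\mathcal O$,

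$$\Sigma\approx\frac\Gamma{2\kappa}L^{-1}+(L^{-1}B^\circ)(L^{-1}B^\circ)^\top.\tag{16}$$

Subtracting the two instances instead cancels $H$, $B^\circ$, and $\Gamma$. For $e\in I_a\times J_b$, we obtain

$$(R_{\rm col})_{ee}\approx-(R_{\rm row})_{ee}\approx\kappa(\lambda_a-\lambda_b)\Sigma_{ee}.\tag{17}$$

On a row step, the total squared norm of the rows in $I_a$ changes by $\theta^2(n|I_a|-q_a+\widetilde O(\theta))$. On a column step, that of the columns in $J_a$ changes by $\theta^2(n|J_a|-q_a+\widetilde O(\theta))$. Subtract the changes in their off-block entries and sum:

$$\frac{q_a(W_{t_0+N})-q_a(W_{t_0})}h\approx\bar q_a-q_a-\frac12\sum_{b\ne a}\Big[\sum_{e\in I_a\times J_b}(R_{\rm row})_{ee}+\sum_{e\in I_b\times J_a}(R_{\rm col})_{ee}\Big].$$

By Equation 17, the right side is

$$\approx\bar q_a-q_a+\frac\kappa2\sum_{b\ne a}(\lambda_a-\lambda_b)\sum_{e\in E_{ab}}\Sigma_{ee}.$$

Equation 16 identifies this with $F_a(q)$, up to the stated error. □

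*Proof of Theorem 1.* Take $Q_1$ to be a compact neighborhood of $q([0,S])$. At time $2\ell$, the iterate is within $O(\ell\theta)$ of $W_0$ and lies in $\mathcal T(v_*)$. Lemmas 8 and 10 apply until $q(W_t)$ leaves $Q_1$.

Equation 14 is an Euler scheme for the smooth field $F$, with step $h=O(\theta^{2/3})$ and error $\widetilde O(\theta^{1/6})$ per unit time. Gronwall's inequality gives $\|q(W_t)-q(\theta^2t)\|=\widetilde O(\theta^{1/6})$ up to the exit time. Hence no exit occurs by time $S/\theta^2$. Finally, $\|\Delta_t\|=\widetilde O(\sqrt\theta)$ and $Y$ is smooth. □

## C PROOF OF THE TOURNAMENT LAW

Take $f=\frac12\|W-A\|^2$ and $B=(A'-A)/\sqrt\theta$. The branch assumption holds on $Q=(0,\infty)^k$ with

$$Y^a=A^a/\pi_a,\qquad\lambda_a=\pi_a-1,\qquad\pi_a=\|A^a\|/\sqrt{q_a}.$$

Indeed, $L$ multiplies the entries in $I_a\times J_b$ by $(\pi_a+\pi_b)/2>0$. The coupling term in Equation 5 is $O(\theta^{1/3})$, which the error in Equation 14 absorbs. We may therefore use

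$$F_a(q)=\bar q_a-q_a+\frac\Gamma2\sum_{b\ne a}|E_{ab}|\frac{\pi_a-\pi_b}{\pi_a+\pi_b}.\tag{18}$$

Its zeros are exactly the solutions of Equation 6.

### C.1 Initial Alignment

**Lemma 11 (Basin of Attraction).** *From an admissible $W_0$, the solution of $\dot W=\Phi(W)$ exists for all positive times, with no zero row or column. It converges to $\sum_a\gamma_aA^a$, where every $\gamma_a>0$.*

*Proof.* The flow preserves $\|W\|$. Write $\alpha_i:=\langle A_{i,:},W_{i,:}\rangle/\|W_{i,:}\|^2$ and $\varphi_i:=\varphi(\|A_{i,:}-\alpha_iW_{i,:}\|)$. Use primes for the column versions. All $\varphi_i$ and $\varphi'_j$ lie between positive constants, and

$$2\dot W_{ij}=\varphi_i(A_{ij}-\alpha_iW_{ij})+\varphi'_j(A_{ij}-\alpha'_jW_{ij}).\tag{19}$$

**Existence.** On the support of $A$, let $\zeta_{ij}:=W_{ij}/A_{ij}$. Its derivative is positive whenever it is zero. The set of positive ratios can therefore only grow, and it is constant on a final part of the maximal existence interval.

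On that part, let $\zeta_+$ be the smallest positive ratio, with $\zeta_+=\infty$ if there is none. Since $A_{ij}W_{ij}\le W_{ij}^2/\zeta_+$ for every entry,

$$\alpha_i,\alpha'_j\le1/\zeta_+.$$

By Equation 19, every ratio attaining $\zeta_+$ has nonnegative derivative. Thus $\zeta_+$ is nondecreasing. Positive ratios stay bounded away from zero, and all $\alpha_i,\alpha'_j$ are bounded above.

Under (I), this keeps every row and column away from zero. Under (II), every row and column contains a nonzero off-block entry. Such an entry satisfies

$$\frac d{ds}\log|W_{ij}|=-\tfrac12(\varphi_i\alpha_i+\varphi'_j\alpha'_j)\ge-C.\tag{20}$$

No row or column can therefore approach zero in finite time, and the solution is global.

**Convergence.** The bounded overlap $\langle A^a,W\rangle$ has derivative

$$\tfrac12\sum_{i\in I_a}\varphi_i\|A_{i,:}-\alpha_iW_{i,:}\|^2+\tfrac12\sum_{j\in J_a}\varphi'_j\|A_{:,j}-\alpha'_jW_{:,j}\|^2.\tag{21}$$

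It increases to a limit, and every term in Equation 21 is integrable. The function $\|A_{i,:}\|^2\|W_{i,:}\|^2-\langle A_{i,:},W_{i,:}\rangle^2$ is then integrable and Lipschitz in time, so it tends to zero. The same holds for columns.

At every limit point, each row and column is thus a multiple of the corresponding row or column of $A$. Connectivity gives the form $\sum_a\gamma_aA^a$. The limiting overlaps determine the $\gamma_a$, so the flow converges.

**Positivity.** Under (I), positivity follows from the bound on $\zeta_+$. Assume (II), and suppose $\gamma_a\le0$. Monotonicity of the overlap gives $|\gamma_a|<\|W_0\|/\|A\|$. Conservation of norm gives a module $b$ with $|\gamma_b|\ge\|W_0\|/\|A\|$.

Fix $(i,j)\in I_a\times J_b$. Then $W_{ij}\to0$, $\alpha'_j\to1/\gamma_b$, and $\varphi'_j\to\kappa$.

If $\gamma_a<0$, the derivative in Equation 20 tends to $-\frac\kappa2(1/\gamma_a+1/\gamma_b)>0$. This contradicts $W_{ij}\to0$.

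If $\gamma_a=0$, no ratio in module $a$ is ever positive. Hence

$$\alpha_i=-\frac{\sqrt{\|A_{i,:}\|^2-\|A_{i,:}-\alpha_iW_{i,:}\|^2}}{\|W_{i,:}\|}.$$

The denominator tends to zero. By integrability in Equation 21, the square root is at least $\|A_{i,:}\|/2$ outside a set of times of finite measure. The derivative in Equation 20 is therefore at least $1$ outside a set of finite measure, and at least $-C$ everywhere. This again contradicts $W_{ij}\to0$. □

### C.2 Contraction of the Transport Equation

Choose $\pi_{\max}>\max_a\|A^a\|/\sqrt{\bar q_a}$ and $R>n^2$, and define the compact set

$$Q_0:=\Big\{q\in Q:\ \max_a\pi_a\le\pi_{\max},\ \sum_aq_a\le R\Big\}.$$

**Lemma 12 (Unique Equilibrium).** *Every such $Q_0$ is forward invariant under Equation 18. Any two solutions satisfy*

$$\|q(s)-q'(s)\|_1\le e^{-s}\|q(0)-q'(0)\|_1.\tag{22}$$

*There is exactly one equilibrium in $Q$.*

*Proof.* On the face $\pi_a=\pi_{\max}$, we have $F_a\ge\bar q_a-q_a>0$. On the face $\sum_aq_a=R$, we have $\sum_aF_a=n^2-R<0$. This proves invariance. These sets exhaust $Q$, so solutions are global.

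The contraction is the usual one for order-preserving conservative systems (Crandall & Tartar, 1980). Since $\pi_b$ decreases with $q_b$, the matrix $DF+I$ has nonnegative off-diagonal entries. Its columns sum to zero.

Averaging this matrix along the segment between two solutions shows that their difference obeys $\dot\delta=(J(s)-I)\delta$, where $J(s)$ has the same two properties. The propagator of $J$ is column-stochastic, which proves Equation 22.

The positive-time flow maps are commuting contractions of $Q_0$, so they have a common fixed point. Equation 22 gives uniqueness. □

*Proof of Theorem 2.* By Lemma 11, the mean flow converges to some $Y(q^\infty)$. Choose $Q_0$ with $q^\infty$ in its interior, and let $Q_1\subset Q$ be a compact neighborhood of $Q_0$. Fix a small $v\le v_0$. Choose a time $S$ at which the mean flow lies in $\mathcal T(v/2)$ and its module norms are within $v$ of $q^\infty$.

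The trajectory up to time $S$ has a compact neighborhood containing no matrix with a zero row or column. Apply Lemma 5 to $U_t$ times the indicator that $W_{t-2\ell}$ lies in this neighborhood. Equation 9 and pairing of consecutive steps give, w.o.p.,

$$W_t=W_0+\theta\sum_{j<t}\Phi(W_j)+\widetilde O(\sqrt\theta)$$

until time $S/\theta$ or the first exit. Gronwall's inequality excludes the exit and places $W_{\lfloor S/\theta\rfloor}$ within $\widetilde O(\sqrt\theta)$ of the mean flow.

If $v$ was chosen small enough, Lemma 8 now gives a time $t_1=\widetilde O(1/\theta)$ with $W_{t_1}\in\mathcal T(v_*)$ and $q(W_{t_1})\in Q_0$.

Let $q(s)$ solve $\dot q=F(q)$ from $q(W_{t_1})$, and put $\epsilon_j:=\|q(W_{t_1+jN})-q(jh)\|_1$. Until $q(W_t)$ leaves $Q_1$, Equations 14 and 22 give

$$\epsilon_{j+1}\le e^{-h}\epsilon_j+h\,\widetilde O(\theta^{1/6}),\qquad\epsilon_0=0.$$

Thus $\epsilon_j=\widetilde O(\theta^{1/6})$ uniformly in $j$. The variation within a window has the same bound, and $q(s)$ stays in $Q_0$. No exit therefore occurs before time $\theta^{-p}$.

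For $t\ge\theta^{-2}\log(1/\theta)$, Equation 22 gives $\|q(\theta^2(t-t_1))-q^*\|_1=O(\theta)$. Together with $\|\Delta_t\|=\widetilde O(\sqrt\theta)$, this proves the theorem. □

## D PROOFS FOR THE CASE STUDIES

*Proof of Corollary 3.* Summing the equilibrium equations gives $\sum_aq_a=n^2$. Weighting them by $\lambda_a$ gives

$$\sum_a\lambda_a(q_a-\bar q_a)=\sum_{a<b}g_{ab}(\lambda_a-\lambda_b)^2.\tag{23}$$

The point $Y(q)$ is critical on the sphere exactly when all multipliers agree. If they agree, Equation 4 gives $q=\bar q$. Equation 23 gives the converse.

For Equation 7, assume $\lambda_a>\lambda_b$ and let $T:=\{c:\lambda_c\ge\lambda_a\}$. Summing the equilibrium equations over $T$ yields

$$n^2\ge\sum_{c\in T}(q_c-\bar q_c)=\sum_{c\in T,\,c'\notin T}g_{cc'}(\lambda_c-\lambda_{c'})\ge g_{ab}(\lambda_a-\lambda_b).$$

For least squares, equal strengths force $q^*=\bar q$ and hence $\|A^a\|^2\propto\bar q_a$. Conversely, this proportionality makes $\bar q$ an equilibrium with equal strengths, and the equilibrium is unique. □

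*Proof of Corollary 4.* The zonotope $\mathcal Z:=\sum_{a<b}[-1,1](e_a-e_b)$ has support function $\sum_{a<b}|w_a-w_b|$. Its vertices are the permutations of $(-(n-1),-(n-3),\dots,n-1)$, so $\mathcal P_K=\mathbf 1+\frac K{n-1}\mathcal Z$. Every fraction in the sum in Equation 8 lies in $(-1,1)$. Hence $\nu$ lies in the relative interior of $\mathcal P_K$.

Conversely, let $\nu$ be a positive vector in this relative interior, and put $y:=(n-1)(\nu-\mathbf 1)/K$. The function

$$\sum_{a<b}2\log\cosh\frac{w_a-w_b}2-\langle y,w\rangle$$

is coercive on $\mathbf 1^\perp$, because its first term differs from the support function of $\mathcal Z$ by a bounded amount. At a minimizer,

$$y_a=\sum_{b\ne a}\tanh\frac{w_a-w_b}2.$$

Set $\pi_a:=e^{w_a}$ and $A_{aa}:=\pi_a\sqrt{n\nu_a}$. Then Equation 8 holds, and uniqueness identifies $\nu$ as the equilibrium for this target. Equation 3 gives the ceiling, completing part 1.

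For part 2, the best matrix with all row norms equal to $\sqrt n$ is $Y(\bar q)$. The function $f(Y(q))=\frac12\sum_a(\sqrt{q_a}-|A_{aa}|)^2$ is convex, with gradient $-\lambda/2$. Equation 23 gives

$$f(Y(\bar q))-f(W^*)\ge\tfrac12\sum_{a<b}g_{ab}(\pi_a^*-\pi_b^*)^2.$$

The right side vanishes only when all strengths agree. In that case $q^*=\bar q$, so all $|A_{aa}|$ are equal.

For part 3, we have $A_{11}\le n$ and $W^*_{11}\le\sqrt{n(1+K)}$. Cauchy–Schwarz on the remaining diagonal entries gives

$$\langle A,W^*\rangle\le n\sqrt{n(1+K)}+n\sqrt{n-1}.$$

Divide by $\|A\|\|W^*\|=n^2$ and use $1+K\le2/(1-\mu)$. □
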